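# COMPUTING OPTIMAL GENERALIZED INDEPENDENT FLOWS WITH FEWER ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized independent-flow problem asks for a cheapest flow in a network with gains whose supply and demand vectors are bases of two submodular systems. Suppose that there are $n$ vertices and $m$ arcs, that capacities, costs and function values are integers bounded by $B$, and that gains are ratios of such integers. Eguchi, Fujishige and Takabatake solved the problem with $\tilde O(n^5m\log B)$ exchange capacity computations, each a submodular function minimization. Cutting-plane methods lead to about $n^2$ minimizations, or about $n^3$ function evaluations. We give two exact randomized algorithms. The first uses an expected number of $O(n\log(nmB))$ minimizations and $O(n^2\log n)$ further evaluations. The second uses only evaluations. Their expected number is $n^{11/4}\,\mathrm{polylog}(nmB)$, and $n^{5/2}\,\mathrm{polylog}\,n$ for matroid rank functions. Both algorithms run in expected polynomial time. The improvement concerns oracle calls, not the remaining arithmetic.

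**Keywords:** Generalized flow, independent flow, submodular flow, oracle complexity

## 1. Introduction

Fujishige's independent flows [9] are network flows whose supplies and demands obey submodular constraints. In a generalized flow, the amount sent along an arc is multiplied by a gain. Eguchi, Fujishige and Takabatake [7] combined the two models. By extending Wayne's algorithm [19] they found an optimal flow in $\tilde O(n^5(n^2+\eta)m\log B)$ time. Here $\eta$ is the time for computing an exchange capacity, which is a submodular function minimization.

Generalized minimum-cost flows can now be found in strongly polynomial time [4], but that result concerns explicit linear programs. For constraints given by an oracle, the strongest general tools are cutting-plane methods [15, 17, 18]. They make about $n$ calls per bit of accuracy, and they solve ordinary submodular flow problems with about $n^2$ evaluations [17]. Gains, however, multiply along paths, so optimal flows and potentials can need order $n\log B$ bits. The resulting bounds are no better than order $n^2$ minimizations on the primal side, or order $n^3$ evaluations on the dual side. The exact oracle method of Dadush, Végh and Zambelli [6] also has a factor $n^2$ in its number of calls. We know of no better bounds in the literature, even for polynomially bounded $B$.

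We reduce the first count to $\tilde O(n)$ minimizations, with $O(n^2\log n)$ additional evaluations, and the second to $\tilde O(n^{11/4})$ evaluations. These are expected counts under the integrality assumptions of [7], and $\tilde O$ hides powers of $\log(nmB)$. If the submodular functions are defined on all subsets, the counts do not depend on the gains, costs or capacities at all. The algorithms always return an exact answer. Unlike that of [7], they are randomized and use linear programming. We claim only a polynomial bound for their work outside the oracle.

The main observation is that an integral base polyhedron need only be explored coarsely. Inequalities that are nearly tight at an optimum determine a face, whose tangent cone we impose exactly. All other inequalities are imposed approximately, with a margin. To save evaluations, we search for nearly tight sets by a cheap procedure that sees only unbalanced splits of the ground set. We check its conclusions in batches, and a failed check yields a balanced split, which cannot happen often.

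Several ingredients come from earlier work. The closest is the sparse minimization algorithm of Graur, Jiang and Sidford [11], who also suggested using sparsity to pass a cubic barrier. From them we take the combination of low-accuracy multiplicative weights with precedence relations [5, 13], and an extension with small singleton values. Their promise of a sparse minimizer is unavailable here, and Lemma 4.4 does without it. Sampling a subgradient coordinate by binary search comes from [3], and our random weight updates follow [12]. The partial order of tight sets is studied in [2]. Continuing one cutting-plane run across combinatorial events appears in [8, 14].

Section 2 collects the tools. Section 3 states the problem and studies faces of the base polyhedron. Section 4 gives the two algorithms, and Section 5 discusses their scope.

## 2. Definitions and Preliminaries

We write $\chi_S$ for the characteristic vector of $S$, and identify a vector $x$ with the set function $x(S)=\sum_{v\in S}x(v)$. Every submodular function vanishes on $\emptyset$.

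### 2.1. Submodular functions

The facts in this subsection can be found in [10]. For a submodular $f:2^E\to\mathbf R$ put
$$\mathrm P(f)=\{x\mid x(S)\le f(S)\ (S\subseteq E)\},\qquad \mathrm B(f)=\{x\in\mathrm P(f)\mid x(E)=f(E)\}.$$
Each vector of $\mathrm P(f)$ is dominated by a *base*, that is, a member of $\mathrm B(f)$. An ordering $v_1,v_2,\dots$ with prefixes $X_i=\{v_1,\dots,v_i\}$ gives the *greedy base* $b(v_i)=f(X_i)-f(X_{i-1})$. The greedy bases are the vertices of $\mathrm B(f)$. For a base $x$, the *tight* sets, those with $x(S)=f(S)$, are closed under union and intersection.

Let $\hat f(w)=\max\{\langle w,x\rangle\mid x\in\mathrm B(f)\}$. Ordering $E$ by nonincreasing $w$ gives a maximizer, and
$$w=\sum_S\lambda_S\chi_S,\qquad \hat f(w)=\sum_S\lambda_Sf(S).\tag{2.1}$$
Here $S$ ranges over the nonempty upper level sets of $w$, with $\lambda_S>0$ for $S\ne E$ and $\lambda_E=\min_v w(v)$.

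A *chain* $\mathcal C:\emptyset=C_0\subset\dots\subset C_l=E$ has *blocks* $E_j=C_j\setminus C_{j-1}$. Its *minors* $f_j(D)=f(C_{j-1}\cup D)-f(C_{j-1})$, for $D\subseteq E_j$, satisfy
$$f(S)\ge\sum_jf_j(S\cap E_j).\tag{2.2}$$
The bases for which all of $\mathcal C$ is tight form the *face of* $\mathcal C$. It is the product of the polytopes $\mathrm B(f_j)$. To *insert* $S$ into $E_j$ is to add $C_{j-1}\cup(S\cap E_j)$ to the chain.

### 2.2. Linear programs and cutting planes

A polyhedron is *explicit* if it is given by a rational linear system, possibly with auxiliary variables. Let $g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ have a bounded domain and an explicit epigraph. An infeasible minimization has value $+\infty$.

**Lemma 2.1:** *Let $Q$ and $P\ne\emptyset$ be explicit, let $A$ be a rational matrix, and put $u=\min\{g(x)\mid x\in Q,\ Ax\in P\}$. In polynomial time we can find an inequality valid for $P$ that $Ax$ violates whenever $x\in Q$ and $g(x)<u$.*

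(Proof) If $u$ is finite, linear programming duality gives $\pi$ with $g(x)+\langle\pi,Ax-\xi\rangle\ge u$ for all $x\in Q$ and $\xi\in P$. Take the supporting inequality of $P$ with normal $\pi$. If $u=+\infty$, use Farkas' lemma. □

**Lemma 2.2** (cf. [6])**:** *Let $0<\delta\le1\le U$. Suppose that an oracle answers each $\pi\in[-1,1]^n$ by a vector $d$ with $\|d\|_1\le U$ and $\langle\pi,d\rangle\le0$. With $O(n\log(2nU/\delta))$ calls and polynomial work we can find a convex combination of answers with $\ell_1$-norm at most $\delta$.*

(Proof) Put $\tau=\delta/(8U)$. When each query is answered by a violated inequality, Vaidya's method [18] establishes in $O(n\log(n/\tau))$ queries that the inequalities leave no ball of radius $\tau$ in the cube. Round each $d$ to $\tilde d$, with $\ell_1$-error at most $\delta/4$, and return $\langle\cdot,\tilde d\rangle\ge\delta/2$.

If no required combination existed, some $\pi^\circ$ in the cube would have $\langle\pi^\circ,d\rangle>\delta$ for all answers. The ball of radius $\tau$ about $(1-\tau)\pi^\circ$ would then satisfy all the inequalities. So a combination exists, and a linear program finds it. □

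**Lemma 2.3** ([1, 16])**:** *Let $n\ge2$, and let $K\subseteq[-U,U]^n$ be an explicit polytope containing a ball of radius $\rho$. In randomized polynomial time we can find a point $x_0$, of size polynomial in $n$ and $\log(U/\rho)$, for which the following holds with probability at least $1/2$. Every nonconstant affine function $a$ with $20n\,a(x_0)\le\max_Ka-a(x_0)$ satisfies*
$$\mathrm{vol}\{x\in K\mid a(x)\ge0\}\le0.9\,\mathrm{vol}\,K.$$

(Proof) Use coordinates in which the uniform distribution on $K$ has mean zero and identity covariance. Then $K$ lies in the ball of radius $n+1$ [16], and a halfspace containing a point of norm $t$ contains a fraction at least $1/e-t$ of $K$ [1]. A rounded average of $O(n)$ nearly uniform samples has norm at most $0.1$ with probability at least $1/2$. Scale $a$ to have unit gradient. Then $a(x_0)\le(n+1.1)/(20n)\le0.1$, so $\{a\le0\}$ contains a point of norm at most $0.2$. □

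## 3. The Generalized Independent-Flow Problem

### 3.1. Problem description

A network has capacities $c$, costs $\gamma$, positive gains $\alpha$, and disjoint vertex sets $S^+$ and $S^-$. Submodular functions $f^\pm$ are defined on distributive lattices $\mathcal D^\pm\subseteq2^{S^\pm}$ containing $\emptyset$ and $S^\pm$. As usual, a lattice is specified by the smallest member containing each element. Put
$$\partial\varphi(v)=\sum_{a\text{ leaving }v}\varphi(a)-\sum_{a\text{ entering }v}\alpha(a)\varphi(a).$$
Let $E=S^+\cup S^-$, and let $x_\varphi\in\mathbf R^E$ equal $\partial\varphi$ on $S^+$ and $-\partial\varphi$ on $S^-$. Let $f_0$ be the direct sum of $f^+$ and $f^-$, with domain $\mathcal D$. The problem is
$$\text{minimize }\langle\gamma,\varphi\rangle\quad\text{subject to}\quad 0\le\varphi\le c,\quad\partial\varphi=0\text{ outside }E,\quad x_\varphi\in\mathrm B(f_0),$$
where the inequalities of $\mathrm B(f_0)$ range over $\mathcal D$. As in [7], the values of $c,\gamma,f^\pm$ are integers of absolute value at most $B$, and the gains are ratios of such integers. We do not assume feasibility.

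First we remove the lattice. Put $\Lambda=4mB^2$, let $\bar X$ be the smallest member of $\mathcal D$ containing $X$, and define
$$f(X)=f_0(\bar X)+\Lambda|\bar X\setminus X|.$$
Since $f_0+\Lambda|\cdot|$ is nondecreasing on $\mathcal D$, this extension is submodular. Since $\|x_\varphi\|_\infty\le\Lambda$, we have $x_\varphi\in\mathrm B(f_0)$ if and only if $x_\varphi\in\mathrm B(f)$.

An *evaluation* computes one value of $f$. A *minimization* finds a minimizer and the minimum of $f-y$ for a given vector $y$. It amounts to minimizing $f_0(Y)+\sum_{v\in Y}\min\{-y(v),\Lambda\}$ over $Y\in\mathcal D$.

Let $g(x)$ be the least cost of a flow with $x_\varphi=x$ that obeys the capacity and conservation constraints. Its epigraph is explicit, and our problem becomes
$$\gamma^*=\min\{g(x)\mid x\in\mathrm B(f)\}.\tag{3.1}$$
When it is feasible, we fix an optimal solution $x^*$ for the analysis.

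From now on $n=|E|$, which is at most the number of vertices. Let $F\ge1$ be a known integer bound on $|f|$. We may always take $F=2B+n\Lambda$. Put
$$U=10nF,\qquad s_x(S)=f(S)-x(S).$$
All bases lie in the box $\|x\|_\infty\le2F$, and $|s_x(S)|\le U$ on this box. The notation $\tilde O$ now hides powers of $\log U$.

If $\sum_vf(\{v\})=f(E)$, there is only one base and one linear program solves (3.1). We therefore assume that $f$ is not modular.

### 3.2. Faces and tangent cones

Given a chain, let $\mathcal L$ be the lattice of sets that are tight throughout its face. The classes of elements not separated by $\mathcal L$ are the *components*. Write $v\preceq v'$ if every member of $\mathcal L$ containing $v'$ contains $v$. This partially orders the components, and $\mathcal L$ is the family of ideals. The *tangent cone* is
$$T=\{x\mid x(E)=f(E),\ s_x(S)\ge0\ (S\in\mathcal L)\}\supseteq\mathrm B(f).$$
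By Farkas' lemma, $T=z+\mathrm{cone}\{\chi_{v'}-\chi_v\mid v\preceq v'\}$ for any point $z$ of the face. Thus $T$ is explicit once $\preceq$ is known.

**Lemma 3.1:** *With $O(n\log n)$ evaluations we can find the components, listed in a linear extension of $\preceq$, and a point $z$ of the face such that $s_z(S)\ge1/n$ for all $S\notin\mathcal L$.*

(Proof) Take a greedy base $b$ in the face. Work in one block, with prefixes $X_i$, and put $e=f_j-b\ge0$. We add the elements in order, maintaining a forest whose trees have vertex sets with $e=0$.

For a new element $v$, start with $Z=\{v\}$. While $e(Z)>0$, binary search among the earlier elements finds $i$ with
$$e(Z\cup X_{i-1})>0=e(Z\cup X_i).$$
Clearly $v_i\notin Z$. Every zero set $Y$ of $e$ containing $v$ also contains $v_i$. Otherwise
$$\bigl(Y\cup(Z\setminus\{v\})\cup X_{i-1}\bigr)\cap(Z\cup X_i)=Z\cup X_{i-1}$$
would be a zero set. By integrality, $b+\chi_v-\chi_{v_i}$ lies in the face. Add the edge $vv_i$, and merge the tree of $v_i$ into $Z$. There are fewer than $n$ searches in all.

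For a final tree $Z$, the inequality $x(Z)\le b(Z)$ holds on the face. Summing over the trees of its block shows that it holds with equality. Hence $b$ and the points belonging to the edges affinely span the face. Every member of $\mathcal L$ is therefore a union of trees. If the trees are listed block by block, every initial union belongs to $\mathcal L$. This gives the components and the linear extension.

Let $z$ be the average of the at most $n$ spanning points. They are integral, so each $S\notin\mathcal L$ has slack at least one at one of them. □

A union of components belongs to $\mathcal L$ exactly when it is tight for $b$. Checking this takes one evaluation, which we call a *test*.

**Lemma 3.2:** *Along any sequence of successively refined chains, all the orders $\preceq$ can be computed with at most $4n^2$ tests in total.*

(Proof) Process the pairs of components $Y,Z$, with $Y$ listed before $Z$, by increasing distance in the list. If an intermediate $X$ has $Y\prec X\prec Z$, no test is needed.

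Otherwise let $I$ consist of the components listed before $Y$ and the intermediate components that are $\prec Z$. Then $I$ and $I\cup Y\cup Z$ are ideals, and $Y\prec Z$ if and only if $I\cup Z\notin\mathcal L$. Test this and store the answer.

The answer remains correct as long as $Y$ and $Z$ remain components. A set separating them stays in $\mathcal L$, since $\mathcal L$ only grows. Conversely, suppose that a later lattice has a member $S$ containing $Z$ but not $Y$. Then it contains $(S\cup I)\cap(I\cup Y\cup Z)=I\cup Z$. As $x(I\cup Z)$ was constant on the earlier face, this set was already tight there.

The components that ever occur form a laminar family of at most $2n$ sets, and each ordered pair is tested at most once. □

**Lemma 3.3:** *Suppose that a chain arises from $\{\emptyset,E\}$ by inserting $q\le n$ sets, each into one or more blocks, and that $s_{x^*}(S)\le\delta$ for each inserted set $S$.*

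*(i) Every member $C$ of the chain has $s_{x^*}(C)\le nU\delta$.*

*(ii) If $n\delta<1$, and each set lay outside the current $\mathcal L$ and was inserted into all blocks, then $q<n$.*

(Proof) Write $x^*$ as the expectation of a random vertex $b$. Its slacks are nonnegative integers. So with probability at least $1-n\delta$, all the inserted sets, and hence all members of the chain, are tight for $b$. This proves (i).

For (ii), fix such a vertex. After its insertion, $S$ is a union of blocks, so $x(S)=b(S)=f(S)$ on the new face. This did not hold throughout the old face. Hence each insertion lowers the dimension, which was initially less than $n$. □

## 4. Algorithms

Both algorithms record feasible flows and return the cheapest one. If none is recorded, they report infeasibility. To prove correctness we assume that (3.1) is feasible and no recorded flow is optimal, and derive a contradiction.

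### 4.1. An algorithm with few minimizations

Put $\epsilon=U^{-8}$, $\rho=U^{-10}$ and $\mathrm{Cube}(x)=x+[-\rho,\rho]^E$.

**Algorithm_Minimization**

**Step 1:** Put $K\leftarrow[-3F,3F]^E$ and start with the chain $\{\emptyset,E\}$. Maintain $z$ and $T$ by Lemmas 3.1 and 3.2.

**Step 2:** Stop if $n$ sets have been inserted or $K$ contains no translate of $\mathrm{Cube}(0)$. Otherwise choose $x_0$ by Lemma 2.3, and find a minimizer $S$ of $s_{x_0}-\epsilon s_z$. If the minimum is less than $-n\rho$ and $\mathrm{Cube}(x_0)$ meets $T$, go to Step 4.

**Step 3:** Compute $u=\min\{g(x)\mid x\in T\cap\mathrm{Cube}(x_0)\}$, and record the flow if $u$ is finite. Let $\pi$ be the normal given by Lemma 2.1 for $Q=T$ and $P=\mathrm{Cube}(x_0)$. Stop if $\pi=0$. Otherwise add $\langle\pi,x-x_0\rangle\ge0$ to $K$ and go to Step 2.

**Step 4:** If $\max_{x\in K}s_x(S)\le U^{-4}$, insert $S$ into all blocks. Otherwise add $s_x(S)+n\rho\ge0$ to $K$. Go to Step 2.

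**End**

**Theorem 4.1:** *Under the assumptions of Section 3.1,* Algorithm_Minimization *finds an optimal flow or correctly reports infeasibility. It runs in expected polynomial time, and uses an expected number of $O(n\log(nF))$ minimizations and $O(n^2\log n)$ further evaluations.*

(Proof) In Step 3, any $x\in T\cap\mathrm{Cube}(x_0)$ and any $S'\notin\mathcal L$ satisfy $s_x(S')\ge\epsilon/n-2n\rho\ge0$. So the recorded flows are feasible. In Step 4 we have $S\notin\mathcal L$, because the cube meets $T$.

Suppose that no recorded flow is optimal. We claim that $K\supseteq\mathrm{Cube}(x^*)$ throughout. Step 4 clearly preserves this. In Step 3 we have $g(x^*)<u$, so
$$\langle\pi,x^*\rangle>\langle\pi,x_0\rangle+\rho\|\pi\|_1.$$
Thus $\pi\ne0$ and the cut preserves the claim. The algorithm can therefore stop only after inserting $n$ sets with $s_{x^*}(S)\le U^{-4}$. This contradicts Lemma 3.3(ii).

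Whenever $x_0$ has the property in Lemma 2.3, a cut leaves at most $0.9$ of the volume. Indeed, the cut in Step 3 passes through $x_0$. The affine function in Step 4 is less than $U^{-7}$ at $x_0$ and exceeds $U^{-4}$ somewhere in $K$. The volume starts at $(6F)^n$, and the algorithm stops once it is below $(2\rho)^n$. So the expected number of rounds is $O(n\log U)$. Lemmas 3.1 and 3.2 bound the evaluations. □

### 4.2. A procedure for small sets

In this subsection $W$ has $\nu\ge2$ elements, $k$ is a positive integer, and $h:2^W\to\mathbf Q$ is a direct sum of submodular functions, each bounded by $U$ in absolute value. An evaluation means an evaluation of one summand.

Our procedure presents explicit linear systems in $x\in\mathbf R^W$ and auxiliary variables. Every $x\in\mathrm P(h)$ extends to a solution of each system. After presenting a system it receives an arbitrary solution, the *answer*, which may depend on the whole past.

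A *model of width* $\theta$ is a pair $(\ell,M)$ with the following properties.

- The function $\ell\ge0$ is submodular, is a direct sum over the same partition as $h$, and has $\ell(\{v\})\le\theta$ for all $v$.
- The polyhedron $M\subseteq\mathbf R^W\times\mathbf R^W$ is explicit. For every $x\in\mathrm P(h)$ there is $y\in\mathrm B(\ell)$ with $(x,y)\in M$.

The model is *faithful* to $D\subseteq W$ if
$$\ell(D)-y(D)\le h(D)-x(D)\qquad\text{for all }(x,y)\in M.$$
For a greedy base $b^0$ of $h$, the *initial model* has $\ell=h-b^0$ and $M=\{(x,y)\mid y\ge x-b^0\}$. It has width $3U$ and is faithful to every set.

The first lemma reduces the width.

**Lemma 4.2:** *Let a model $(\ell,M)$, an ordering with greedy base $b$ of $\ell$, and $\delta\ge0$ be given. With $O(\nu k\log\nu)$ evaluations we can construct a model $(\ell',M')$ of width $2k\delta$. It is faithful to every $D$ such that $|D|\le k$, $\ell(D)-b(D)\le\delta$, and $(\ell,M)$ is faithful to $D$. Evaluating $\ell'$ takes one evaluation of $\ell$.*

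(Proof) Put $e=\ell-b\ge0$. The bounds on $|D|$ and $e(D)$ pass to each summand, so we may assume that there is only one. Let $X_i$ be the prefixes. If $R\subseteq D$, $a\le i$, and $D$ misses $X_i\setminus X_a$, then
$$e(R\cup X_a)\le e(R\cup X_i)+\delta.\tag{4.1}$$
This follows from $(R\cup X_i)\cap(D\cup X_a)=R\cup X_a$ and $e(D\cup X_a)\le e(D)+e(X_a)\le\delta$.

For each element $v=v_j$, start with $R=\{v\}$ and $i=j-1$, and repeat the following.

1. Put $\beta=e(R\cup X_i)$. If $e(R)\le\beta+\delta$, put $R_v=R$ and stop.
2. If $k-1$ searches have been made, *reject* $v$ and stop.
3. By binary search find $a\le i$ with $e(R\cup X_{a-1})>\beta+\delta\ge e(R\cup X_a)$.
4. If $e(R\cup X_{a-1})>e(R\cup X_a)+\delta$, add $v_a$ to $R$. In either case put $i=a-1$.

Initially $\beta=0$, and each repetition raises it by at most $2\delta$. Hence $e(R_v)\le\theta'$, where $\theta'=2k\delta$.

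Suppose $v\in D$. By (4.1), every added element lies in $D$, and each of the disjoint intervals $X_i\setminus X_{a-1}$ meets $D$. After $k-1$ searches, $D$ therefore misses $X_i$, and the test in line 1 succeeds by (4.1). Thus $v$ is not rejected and $R_v\subseteq D$.

Call a set *closed* if it has no rejected element and contains $R_v$ whenever it contains $v$. Closed sets form a lattice containing $D$. The function $\psi=e-\theta'|\cdot|$ is nonincreasing on this lattice. To see this, pass from a closed set to a larger one by adding elements in order. When $v$ is added, $R_v\setminus\{v\}$ is already present, so $e$ grows by at most $e(R_v)\le\theta'$.

Let $X^\circ$ be the largest closed subset of $X$, and define
$$\ell'(X)=\theta'|X|+\psi(X^\circ)=e(X^\circ)+\theta'|X\setminus X^\circ|.$$
Since $(X\cap Y)^\circ=X^\circ\cap Y^\circ$ and $(X\cup Y)^\circ\supseteq X^\circ\cup Y^\circ$, this function is submodular. It satisfies $0\le\ell'(X)\le\theta'|X|$ and agrees with $e$ on closed sets.

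Let $\Gamma$ be the cone generated by all $\chi_v$, by $-\chi_v$ for rejected $v$, and by $\chi_{v'}-\chi_v$ for $v'\in R_v$. Put
$$M'=\{(x,y')\mid (x,y)\in M\text{ and }y'-y+b\in\Gamma\text{ for some }y\}.$$
Vectors in $\Gamma$ have nonnegative sum on $D$, which proves faithfulness.

It remains to show that $y-b\in\mathrm B(\ell')-\Gamma$ for all $y\in\mathrm B(\ell)$. Otherwise some $w$, nonnegative as a functional on $\Gamma$, has $\langle w,y-b\rangle>\hat\ell'(w)$. Then $w\ge0$ and its upper level sets at positive levels are closed. By (2.1), $\hat\ell'(w)=\hat e(w)\ge\langle w,y-b\rangle$, a contradiction. □

Suitable orderings come from a *walk* on a model of width $\theta>0$. It has parameters $\tau,\zeta\in(0,1)$ and lasts $N=\lceil6\nu\tau^{-2}\ln(2\nu/\zeta)\rceil$ steps. It keeps integer labels $d(v)$, initially zero, and weights $w(v)=(1+\tau)^{d(v)}$. In each step it presents
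$$(x,y)\in M,\qquad y\le\theta\mathbf 1,\qquad y(W)=\ell(W),\qquad\langle w,y\rangle\le\hat\ell(w).\tag{4.2}$$
Let $b$ be the greedy base of $\ell$ for the ordering by nonincreasing labels, with a fixed rule for ties. We do not compute $b$. Given the answer, put
$$p=\mathbf 1-y/\theta,\qquad q=\mathbf 1-b/\theta.$$
These vectors are nonnegative, and $p(W)=q(W)\le\nu$. The walk makes at most one move. It raises $d(v)$ by one with probability $q(v)/(2\nu)$, and lowers $d(v)$ by one with probability $p(v)/(2\nu)$. A bar denotes the average over the $N$ steps.

**Lemma 4.3:** *A walk takes $O(N\log\nu)$ evaluations. With probability at least $1-\zeta$, every $D$ with $|D|\le k$ to which the model is faithful satisfies*
$$0\le\ell(D)-\bar b(D)\le2\bigl(h(D)-\bar x(D)+3\tau k\theta\bigr).\tag{4.3}$$

(Proof) A move changes one upper level set in one summand, so one evaluation updates $\hat\ell(w)$ by (2.1). A prefix $X$ within a summand has $q(X)=|X|-\ell(X)/\theta$. We can therefore sample from $q$ by choosing a summand according to its stored total and then using binary search.

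Let $\Phi=w(W)$. We have $\langle w,q\rangle\le\langle w,p\rangle$ by (4.2), and $\langle w,q\rangle\le\Phi$ because $\ell\ge0$. The expected change of $\Phi$ in one step is thus
$$\frac{\tau}{2\nu}\Bigl(\langle w,q\rangle-\frac{\langle w,p\rangle}{1+\tau}\Bigr)\le\frac{\tau^2}{2\nu}\Phi.$$
In expectation, $1/w(v)$ is multiplied by $1+\frac{\tau}{2\nu}\bigl(p(v)-\frac{q(v)}{1+\tau}\bigr)$. Using $1+t\le e^t$ at each step, we obtain at the end
$$\mathbf E\,\Phi\le\nu e^{\tau^2N/(2\nu)},\qquad \mathbf E\left[\frac1{w(v)}\exp\left(\frac{\tau N}{2\nu}\Bigl(\frac{\bar q(v)}{1+\tau}-\bar p(v)\Bigr)\right)\right]\le1.$$
By Markov's inequality, with probability at least $1-\zeta$ none of these $\nu+1$ variables exceeds $2\nu/\zeta$ times its bound. Since $w(v)\le\Phi$, the choice of $N$ then gives
$$\bar q(v)\le(1+\tau)(\bar p(v)+2\tau)\qquad(v\in W).$$

Put $G=\theta|D|-\ell(D)\in[0,k\theta]$. Then $\theta\bar q(D)=G+\ell(D)-\bar b(D)$, and faithfulness gives $\theta\bar p(D)\le G+h(D)-\bar x(D)$. Summing over $D$ yields
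$$\ell(D)-\bar b(D)\le(1+\tau)\bigl(h(D)-\bar x(D)+3\tau k\theta\bigr).$$
The left side is nonnegative because $\bar b$ is a base, and (4.3) follows. □

Narrowing a model can destroy its faithfulness to a set that matters later. We therefore keep models of all widths at once.

**Algorithm_SmallSets**

**Input:** $h$, $k$ and $\rho,\zeta\in(0,1)$.

**Step 1:** Put $L=2+\lceil\log_{4/3}(U/\rho)\rceil$, $J=\lceil\log_2(2L\nu^2/\zeta)\rceil$, $\tau=1/(240Lk^2)$ and $\theta_0=3U$. Perform Steps 2–4 for the stages $t=0,\dots,L-1$.

**Step 2:** Create $J$ copies of the initial model, called generation $t$. Each generation $a\le t$ now has width $\theta_02^{a-t}$.

**Step 3:** Run a new walk on every model, with parameters $\tau$ and $\zeta/(2L^2J)$. In each step present all the systems (4.2) together, with a common variable $x$.

**Step 4:** For each model, independently choose a uniformly random step. Replace the model by Lemma 4.2, using the ordering of that step and $\delta=\theta/(4k)$, where $\theta$ is its width.

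**End**

**Lemma 4.4:** *Fix in advance at most $\nu^2$ sets $D_i$ of size at most $k$, and weights $\mu_i\ge0$ with $\sum_i\mu_i\le1$. They need not be known to the procedure. With probability at least $1-\zeta$, some answer satisfies*
$$\sum_i\mu_i\bigl(h(D_i)-x(D_i)\bigr)\ge-\rho.\tag{4.4}$$
*The number of evaluations is $\nu k^4\,\mathrm{polylog}(\nu U/(\rho\zeta))$.*

*Suppose that $h-b^0$ has singleton values at most one, and that all its values are integer multiples of a number greater than $1/2$. Then a variant has the same guarantee with $k^2$ in place of $k^4$.*

(Proof) There are at most $L^2J$ walks and replacements, which gives the count. With probability at least $1-\zeta/2$, all walks satisfy (4.3).

Call a choice in Step 4 *unlucky* for $D$ if $\ell(D)-b(D)>2L(\ell(D)-\bar b(D))$. Given the past, these events are independent across models, and each has probability at most $1/(2L)$. Hence the probability that all $J$ copies in a generation are unlucky at some stage is at most $L^J(2L)^{-J}=2^{-J}$. Except with a further probability $\zeta/2$, every generation therefore has, for each $D_i$, a copy that is never unlucky for it. Assume both good events.

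Fix $D=D_i$. Put $\beta=3\tau k$, and let $\sigma_t(D)=h(D)-\bar x(D)$ in stage $t$. Consider a copy of width $\theta$ that is faithful to $D$ in stage $t$ and is never unlucky for it. Then:

(a) We have $\sigma_t(D)\ge-\beta\theta$, by (4.3).

(b) If $\sigma_t(D)\le4\beta\theta$, the copy stays faithful. Indeed, the chosen base has $\ell(D)-b(D)\le20L\beta\theta=\theta/(4k)$.

Define
$$\Delta_t(D)=4\beta\theta_0+\sum_{t'<t}2^{t'}\max\{\sigma_{t'}(D),0\}.$$
Let $a\ge0$ be the least integer with $4\beta\theta_02^a\ge\Delta_t(D)$. Then $4\beta\theta_02^a\le2\Delta_t(D)$. If $a\le t$, repeated use of (b) shows that a copy in generation $a$ is still faithful in stage $t$. If $a>t$, we use a newly created copy instead. In both cases (a) gives
$$2^t\sigma_t(D)\ge-\beta\theta_02^a\ge-\Delta_t(D)/2.$$
Consequently $2^t\sigma_t(D)\ge\Delta_{t+1}(D)-\frac32\Delta_t(D)$, whatever the sign of $\sigma_t(D)$.

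Put $A_t=\sum_i\mu_i\Delta_t(D_i)$, so that $A_0\le U$. If (4.4) fails for every answer, averaging over stage $t$ gives
$$A_{t+1}+2^t\rho\le\tfrac32A_t.$$
Since $A_{t+1}\ge A_t$, we get $2^t\rho\le A_t\le(3/2)^tU$. This is false for $t=L-1$.

For the variant take $\theta_0=1$, $\tau=1/(240Lk)$ and $\delta=0$. A replaced model has $\ell\equiv0$, and so has every width. Only (b) needs checking. The chosen slack is at most $20L\beta\theta\le1/4$. It is therefore zero, by the hypothesis on $h-b^0$ for an initial model, and trivially for a replaced one. □

### 4.3. Certificates

Let $\kappa=4$ in general, and $\kappa=2$ if $f$ is a matroid rank function. Put
$$r=\lceil\log_2\log_2(2n)\rceil,\qquad k_i=\bigl\lceil n^{(1-\kappa^{-i})/\kappa}\bigr\rceil\quad(0\le i\le r).$$
Then $1=k_0\le\dots\le k_r\le n$, and
$$k_i^\kappa\le16\,n^{1-1/\kappa}k_{i-1},\qquad k_r\ge n^{1/\kappa}/2.\tag{4.5}$$
Also put
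$$\epsilon_0=1,\qquad\epsilon_{i+1}=\epsilon_i^2U^{-8},\qquad\omega_i=\epsilon_iU^{-2}.$$
Since $2^r=O(\log n)$, we have $\log(1/\epsilon_{r+1})=O(\log n\log U)$.

A *state* consists of chains $\mathcal C_0,\dots,\mathcal C_r$, the output of Lemma 3.1 for $\mathcal C_0$, and the stored tests of Lemma 3.2. The symbols $z,\mathcal L,T$ refer to $\mathcal C_0$. A state is *ready* if its order $\preceq$ has been computed. For a ready state and $1\le i\le r+1$ define
$$Q_i=\{x\in T\mid\|x\|_\infty\le2F,\ \ s_x(C)\le\omega_j\ (i\le j\le r,\ C\in\mathcal C_j)\}.$$
Note that $Q_i\subseteq Q_{i+1}$.

An *$i$-certificate of value* $u\in\mathbf R\cup\{+\infty\}$ is a probability distribution $\lambda$ on at most $2n$ sets outside $\mathcal L$ such that
$$\sum_S\lambda_Ss_x(S)\le U\epsilon_i\qquad\text{whenever }x\in Q_i\text{ and }g(x)<u.$$
To construct one, it suffices to find nonnegative weights on at most $2n$ arbitrary sets with
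$$\sum_S\lambda_S\bigl(s_x(S)-\epsilon_is_z(S)\bigr)<0\qquad\text{whenever }x\in Q_i\text{ and }g(x)<u.\tag{4.6}$$
The terms with $S\in\mathcal L$ are nonnegative, so we delete them and normalize. If nothing remains, there is no such $x$, and any singleton outside $\mathcal L$ will do. One exists because $f$ is not modular.

A set in an $(i+1)$-certificate is *heavy* if $\lambda_S\ge\epsilon_iU^{-3}$. The other sets have total weight at most $2n\epsilon_iU^{-3}\le1/2$. Since all slacks at $x^*$ are nonnegative, a heavy set $S$ satisfies
$$s_{x^*}(S)\le\epsilon_iU^{-4}\qquad\text{if }x^*\in Q_{i+1}\text{ and }u>\gamma^*.\tag{4.7}$$

In the next two proofs, an $i$-certificate is built from the submodular function $f'=(1-\epsilon_i)f+\epsilon_iz$. Its slack function is $s'_x=s_x-\epsilon_is_z$.

**Lemma 4.5:** *At a ready state, $\tilde O(n^2)$ evaluations suffice to find an $(r+1)$-certificate of some value $u$ and, if $u$ is finite, a feasible flow of cost at most $u$.*

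(Proof) Write $\epsilon=\epsilon_{r+1}$, and apply Lemma 2.2 with $\delta=\epsilon/n$. For a query $\pi$, compute a greedy base $b$ of $f'$ that maximizes $\pi$, and solve
$$u_\pi=\min\{g(x)\mid x\in Q_{r+1},\ \langle\pi,x\rangle\le\langle\pi,b\rangle\}.$$
Stop if this is infeasible. Otherwise answer $x-b$ for an optimal $x$. Each query takes $n$ evaluations.

Let $u=u_\pi$ be the largest value found. Every $x\in Q_{r+1}$ with $g(x)<u$ has $\langle\pi,x\rangle>\hat f'(\pi)$. Since $s'_x(E)=0$, (2.1) gives (4.6).

If $u$ is finite, Lemma 2.2 yields corresponding convex combinations $\bar x\in T$ and $\bar b\in\mathrm B(f')$ with $\|\bar x-\bar b\|_1\le\epsilon/n$. For $S\notin\mathcal L$ we get $s_{\bar x}(S)\ge\epsilon s_z(S)-\epsilon/n\ge0$. Thus $\bar x\in\mathrm B(f)$, and the same combination of flows costs at most $u$. □

For $1\le i\le r$, call $S$ *$i$-balanced* if it splits some block of $\mathcal C_i$ into two parts, each of size greater than $k_i$.

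**Lemma 4.6:** *Let $1\le i\le r$. At a ready state, we can find an $i$-certificate of some value $u$ with $nk_i^\kappa\,\mathrm{polylog}(U/\zeta)$ evaluations. For any fixed $(i+1)$-certificate of value $u'$ at this state that has no $i$-balanced heavy set, we have $u\ge u'$ with probability at least $1-\zeta$.*

(Proof) Write $\omega=\omega_i$ and $\mathcal C_i=(C_j)$. If some $C_j\notin\mathcal L$, that set alone is a certificate of value $+\infty$. So assume $\mathcal C_i\subseteq\mathcal L$. Then $0\le s'_x(C_j)\le\omega$ on $Q_i$.

Let $W$ consist of a positive and a negative copy of $E$, and put $\tilde x=(x,-x)$. We define one summand of $h$ on each copy of each block $E_j$. For a subset $D$ of the positive copy, put
$$S_D=C_{j-1}\cup D,\qquad h(D)=f'(S_D)-f'(C_{j-1})+\omega|D|.$$
For a subset $D$ of the negative copy, put
$$S_D=C_j\setminus D,\qquad h(D)=f'(S_D)-f'(C_j)+\omega|D|.$$
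The summands are submodular and bounded by $U$. In the matroid case each is a modular function plus $1-\epsilon_i$ times an integer function whose marginal values differ by at most one. So the variant in Lemma 4.4 applies in that case.

For $x\in Q_i$ and nonempty $D$,
$$s'_x(S_D)\le h(D)-\tilde x(D)\le s'_x(S_D)+\omega|D|.\tag{4.8}$$
The second inequality also holds for empty $D$.

Run Algorithm_SmallSets with $k=k_i$ and $\rho=\omega$. Answer each system by minimizing $g(x)$ over those $x\in Q_i$ for which $\tilde x$ extends to a solution. Stop if there is none. Let $u$ be the largest optimal value.

Apply Lemma 2.1 to a system attaining $u$. The resulting inequality is valid for $\mathrm P(h)$. Hence its normal $\pi$ is nonnegative and its right side is at least $\hat h(\pi)$. Decomposing $\pi$ by (2.1) in each summand and using the first inequality of (4.8) gives (4.6).

Now let $\lambda$ be the fixed $(i+1)$-certificate. For each heavy $S$ and each block, we can write $C_{j-1}\cup(S\cap E_j)=S_D$ for a set $D=D_{S,j}$ of size at most $k_i$. Applying (2.2) to $s'_x$, and then (4.8), gives
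$$\sum_j\bigl(h(D_{S,j})-\tilde x(D_{S,j})\bigr)\le s'_x(S)+2n\omega\qquad(x\in Q_i).$$

Suppose also that $g(x)<u'$. Deleting the sets that are not heavy changes $\sum_S\lambda_Ss_x(S)$ by at most $2n\omega$. The heavy sets have total weight at least $1/2$, and each has $s_z(S)\ge1/n$. Therefore
$$\sum_{S\text{ heavy}}\lambda_S\sum_j\bigl(h(D_{S,j})-\tilde x(D_{S,j})\bigr)\le U\epsilon_{i+1}+4n\omega-\frac{\epsilon_i}{2n}<-n\omega.$$
Give $D_{S,j}$ the weight $\lambda_S/n$. There are at most $2n^2$ such sets, and every answer with $g(x)<u'$ violates (4.4). By Lemma 4.4, with probability at least $1-\zeta$ either some answer has $g(x)\ge u'$ or the run stops with $u=+\infty$. □

### 4.4. An algorithm with few evaluations

The following recursive procedure changes the current state. It may also return a *witness* $(\Sigma,u)$, consisting of a ready state and the value of an $i$-certificate computed at that state.

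**Advance(1)**

**Step 1:** Continue computing $\preceq$, making at most $n$ new tests. If this does not suffice, return without a witness.

**Step 2:** Let $\Sigma$ be the current state. Compute a $1$-certificate, of value $u$. Insert one of its heavy sets into all blocks of $\mathcal C_0$, apply Lemma 3.1, and return $(\Sigma,u)$.

**End**

**Advance($i+1$)**, for $1\le i\le r$

**Step 1:** Save the current state, and call Advance($i$) $\lceil k_i/k_{i-1}\rceil$ times. If no call returns a witness, return without one.

**Step 2:** Let $(\Sigma,u)$ be a returned witness of least value. Compute an $(i+1)$-certificate at $\Sigma$, of value $u'$.

**Step 3:** If $u'\le u$, keep the current state. Otherwise restore the saved state and choose an $i$-balanced heavy set of the new certificate. Insert it into one block of $\mathcal C_i$ that it splits into two parts larger than $k_i$. If there is no such set, *abort*.

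**Step 4:** Return $(\Sigma,u')$.

**End**

**Algorithm_Evaluation**

**Step 1:** Set every chain to $\{\emptyset,E\}$, store no tests, and apply Lemma 3.1. Use $\zeta=1/(2^{r+1}r(r+6)n)$ in Lemma 4.6.

**Step 2:** Call Advance($r+1$) $\lfloor(r+5)n/k_r\rfloor+1$ times, recording all flows found by Lemma 4.5. After an abort, restart from Step 1.

**End**

Let $n_i$ be the number of sets inserted into $\mathcal C_i$ in the current state. Define the potential
$$\Psi=\frac{\text{number of stored tests}}{n}+\sum_{i=0}^rk_in_i.$$
Call the state *valid* if, for each $i$, every set inserted into $\mathcal C_i$ has $s_{x^*}(S)\le\epsilon_iU^{-4}$.

**Lemma 4.7:** *A call of* Advance($i$) *that does not abort has the following properties.*

*(i) It leaves $\mathcal C_j$ unchanged for $j\ge i$, and its witness state has these same chains.*

*(ii) It raises $\Psi$ by at least $k_{i-1}$.*

*(iii) If it starts in a valid state and returns either no witness or a value greater than $\gamma^*$, it ends in a valid state.*

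*Moreover, every valid state has $\Psi\le(r+5)n$.*

(Proof) Part (i) follows by induction. So does (ii): Advance(1) makes either $n$ tests or an insertion, and both branches of Step 3 in Advance($i+1$) gain at least $k_i$.

For $j\ge1$, once a set has been inserted into $\mathcal C_j$, all its blocks are larger than $k_j$. Hence $k_jn_j\le n$. In a valid state, Lemma 3.3 gives $n_0<n$, and also $s_{x^*}(C)\le\omega_j$ for $C\in\mathcal C_j$. Together with Lemma 3.2, this proves the bound on $\Psi$.

It also shows that $x^*\in Q_1$ at a valid ready state. So (iii) for Advance(1) follows from (4.7).

Consider Advance($i+1$). If it has no witness, or if $\gamma^*<u'\le u$, the induction hypothesis applies to each inner call in turn. In the remaining case the saved valid state is restored. The witness state $\Sigma$ need not be valid, but by (i) its chains of index at least $i+1$ are those of the saved state. Its tangent cone contains $\mathrm B(f)$ in any case. Hence $x^*\in Q_{i+1}$ at $\Sigma$, and (4.7) shows that the insertion preserves validity. □

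We can now prove the main result.

**Theorem 4.8:** *Under the assumptions of Section 3.1,* Algorithm_Evaluation *finds an optimal generalized independent flow or correctly reports infeasibility. It runs in expected polynomial time, and its expected number of evaluations is*
$$n^{11/4}\,\mathrm{polylog}(nF).$$
*Here $n=|S^+\cup S^-|$, and we may take $F=O(nmB^2)$. If $\mathcal D^\pm=2^{S^\pm}$, then $F$ need only bound $|f^+|+|f^-|$. If $f^\pm$ are matroid rank functions, the expected number is $n^{5/2}\,\mathrm{polylog}\,n$.*

(Proof) All recorded flows are feasible. Suppose that the problem is feasible and that a run ends without recording an optimal flow. By Lemma 4.5, every $(r+1)$-certificate in that run has value greater than $\gamma^*$. By Lemma 4.7(ii) and (iii), the final state is valid and has $\Psi>(r+5)n$. This contradicts the last assertion of that lemma.

Since $\lceil k_i/k_{i-1}\rceil\le2k_i/k_{i-1}$, one run calls Advance($i$) at most $2^r(r+6)n/k_{i-1}$ times. Apart from its recursive calls, such a call takes $\tilde O(nk_i^\kappa)$ evaluations for $i\le r$, and $\tilde O(n^2)$ for $i=r+1$. By (4.5), the total is
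$$\tilde O\Bigl(\sum_{i=1}^r\frac{n^2k_i^\kappa}{k_{i-1}}+\frac{n^3}{k_r}\Bigr)=\tilde O(n^{3-1/\kappa}).$$
This includes the work discarded when states are restored.

Next we bound the probability of an abort. Every witness state originates in Advance(1), and at most one certificate of each index is computed for it. For the analysis, imagine that all $r+1$ certificates are generated at that moment with independent random bits, and revealed only when needed. This does not change the distribution of the run.

An abort requires the conclusion of Lemma 4.6 to fail for two consecutive certificates at one such state. Conditioning on the state and the higher certificate shows that each pair fails with probability at most $\zeta$. There are at most $r2^r(r+6)n$ pairs. So a run aborts with probability at most $1/2$, and the expected number of runs is at most two.

Finally, the remaining work consists of polynomially many linear programs and elementary operations. Their data have polynomial size. The $\epsilon_i$ have $O(\log n\log U)$ bits, models are nested at most $L$ deep, and labels are bounded by $N$. The answers in a walk affect later systems only through the integer labels and their orderings. □

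## 5. Concluding Remarks

After Section 3.1, the network entered only through the explicit convex function $g$. Theorems 4.1 and 4.8 therefore hold for every problem (3.1) with $g$ as in Section 2.2 and integer-valued $f$. In particular, they cover linear optimization over an integral base polytope with arbitrary explicit rational side constraints. The oracle counts depend neither on the number of these constraints nor on their coefficients.

The bound in Theorem 4.8 is $n^{11/4+o(1)}$ when $\log F=n^{o(1)}$. It contains a higher power of $\log F$ than the cutting-plane bound, so we claim no improvement in evaluations for exponentially large function values. We do not know whether $\tilde O(n^2)$ evaluations suffice, or whether the present oracle counts can be attained by a combinatorial algorithm.
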